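\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\allowdisplaybreaks[1]

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\T}{^{\rm T}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\XX}{\tilde{\mat{X}}}
\newcommand{\Th}{\tilde{\bs{\Theta}}}
\newcommand{\Ub}{\bar{U}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Formation Path Following of Underactuated AUVs --\\ A Short Proof of a Corrected Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a corrected form of the theorem of Matou\v{s}, Pettersen and Paliotta on line-of-sight path following by a group of underwater vehicles.
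As printed, the theorem is false.
We study the same error system under a corrected curvature bound, for paths pitched less than $\pi/4$, surge references that are Lipschitz and lie between positive constants, and a nonsingular controller.
The sway and heave velocities and the ocean current estimates are then bounded for every lookahead distance.
The path-following error is uniformly semi-globally exponentially stable whenever the autopilot errors are exponentially stable, which holds for switching gains that are large relative to the initial conditions.
The proof combines three elementary estimates with Gr\"onwall's inequality.
\end{abstract}

\section{Introduction}
A group of autonomous underwater vehicles (AUVs) on a survey mission must often keep its barycenter on a curved path.
Line-of-sight (LOS) guidance is a common way to do this.
Its analysis is complicated by a feedback loop: turning excites the unactuated sway and heave velocities, these raise the speed along the path, and a higher speed calls for faster turning.

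In the plane, a curvature bound keeps this loop stable \cite{belleter2016,belleter2019}.
Eek \emph{et al.}\ \cite{eek} place LOS guidance in the null-space-based framework and treat two surface vessels.
Matou\v{s}, Pettersen and Paliotta \cite{mpp} pass to $n$ AUVs in 3D.
Their Theorem~1 asserts that the path-following and autopilot errors are uniformly semi-globally exponentially stable (USGES), and that sway, heave and the ocean current estimates are bounded.
The proof expands the desired angular rates explicitly and uses them in three lemmas, one on forward completeness and two on boundedness near different manifolds.
It then applies the cascade theory of \cite{pettersen}.
Cascade theory is also used for the later controller in \cite{mpvp}.
Coates and Fossen \cite{coates} give a short USGES proof for a related guidance law, but they assume bounded speed, perfect attitude tracking and piecewise planar paths.

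Our purpose is to simplify the proof of \cite[Theorem~1]{mpp}.
That statement cannot be proved verbatim, because both its stability claim and its boundedness claim have counterexamples.
We prove all of its conclusions, for the same error system, with the following changes to the hypotheses.
\begin{itemize}
\item The curvature bound, which in \cite{mpp} grows with $n$, is replaced by one that does not. Its constant cannot be increased.
\item The lower bound on the lookahead distance is removed.
\item Two tacit assumptions are stated: the surge references are Lipschitz and lie between positive constants, and the controller stays away from its singularities.
\item Exponential stability of the autopilot errors, which \cite{mpp} quotes from \cite{moe}, needs large enough switching gains. We prove it in that case. Boundedness and convergence hold for all positive gains.
\end{itemize}

The main idea is to use the lookahead distance itself as a Lyapunov function.
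Its dissipation is proportional to the speed of the vehicles, and so it controls the effect of steering on sway and heave however large these become.
Gr\"onwall's inequality then bounds all states at once.
We need no explicit formulas for the desired rates, no separate completeness argument, and no cascade theorem.

Sections~\ref{sec:model}--\ref{sec:control} recall the model, the objective and the controller.
Section~\ref{sec:analysis} proves the theorem from three lemmas, which are proved in the Appendix.
Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} lists what is left open.

\section{Model}
\label{sec:model}
We use the model of \cite{mpp}, and omit the vehicle index $i\in\{1,\ldots,n\}$ where possible.
A vehicle has position $\mat{p}$, pitch $\theta$, yaw $\psi$, and surge, sway and heave velocities $u,v,w$.
Its angular rates are $q=\dot\theta$ and $r=\dot\psi\cos\theta$.
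Let $\mat{R}(\theta,\psi)=\mat{R}_z(\psi)\mat{R}_y(\theta)$ be the rotation matrix, whose first column is
\[
\mat{d}(\theta,\psi)=[\cos\psi\cos\theta,\ \sin\psi\cos\theta,\ -\sin\theta]\T .
\]
The constant ocean current $\mat{V}_c$ has body-fixed components $[u_c,v_c,w_c]\T=\mat{R}(\theta,\psi)\T\mat{V}_c$.
The unactuated velocities obey
\begin{subequations}\label{eq:vw}
\begin{align}
\dot v&=X_v\,r+Y_v\,(v-v_c),\\
\dot w&=X_w\,q+Y_w\,(w-w_c)+G(\theta),
\end{align}
\end{subequations}
where $X_v,Y_v,X_w,Y_w$ are affine functions of $(u,u_c)$ and $G$ is bounded.

Put $U=\sqrt{u^2+v^2+w^2}$, $\alpha=\arctan_2(w,u)$ and $\beta=\arcsin(v/U)$, an undefined angle being taken as zero.
The error equations of \cite{mpp} are derived from the kinematics
\begin{equation}
\dot{\mat{p}}=U\,\mat{d}(\theta-\alpha,\ \psi+\beta). \label{eq:kin}
\end{equation}

\emph{Remark:} Equation \eqref{eq:kin} agrees with rigid-body kinematics when $v=0$ or $\theta=\alpha$, and is otherwise an approximation (see \cite{coates} for the exact relations).
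Our theorem, like that of \cite{mpp}, is about the error system obtained from \eqref{eq:kin}.
In our counterexamples \eqref{eq:kin} is exact.

\section{Control Objectives}
\label{sec:objectives}
Let $\mat{p}_p(\xi)$, $\xi\in\mathbb{R}$, be a $\mathcal{C}^2$ path parametrized by arc length, with tangent $\mat{d}(\theta_p(\xi),\psi_p(\xi))$.
We assume that $\kappa=\partial\theta_p/\partial\xi$ and $\iota=\partial\psi_p/\partial\xi$ are bounded and, as in \cite{mpp}, that
\begin{equation}
\theta_{p,\max}=\sup_\xi\abs{\theta_p(\xi)}<\pi/4. \label{eq:pitch}
\end{equation}
With $\mat{R}_p=\mat{R}(\theta_p,\psi_p)$ and the barycenter $\mat{p}_b=\frac1n\sum_i\mat{p}_i$, the path-following error is
\[
\XX_1=[x,y,z]\T=\mat{R}_p\T\big(\mat{p}_b-\mat{p}_p(\xi)\big).
\]
The objective is to drive $\XX_1$ to zero.
The stability analysis in \cite{mpp} concerns this task alone: every vehicle is given the LOS direction, and formation keeping and collision avoidance are not analyzed.
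We keep this setting.

\section{Control System}
\label{sec:control}
This section recalls the closed-loop equations of \cite{mpp}.
All gains are positive.

\subsection{Attitude Control System}
The autopilots track references $u_d,\theta_d,\psi_d$.
The errors $\tilde u=u-u_d$, $\tilde\theta=\theta-\theta_d$ and $\tilde\psi=\psi-\psi_d$ satisfy
\begin{subequations}\label{eq:auto}
\begin{align}
\dot{\tilde u}&=-k_u\tilde u-k_c\,{\rm sign}(\tilde u)-\bs\phi_u\T\tilde{\mat{V}}_c,\\
\dot s_q&=-k_\theta\tilde\theta-k_qs_q-k_d\,{\rm sign}(s_q)-\bs\phi_q\T\tilde{\bs\vartheta}_q,\\
\dot s_r&=-k_\psi\tilde\psi-k_rs_r-k_d\,{\rm sign}(s_r)-\bs\phi_r\T\tilde{\bs\vartheta}_r,\\
\dot{\tilde\theta}&=s_q-\lambda_q\tilde\theta,\qquad \dot{\tilde\psi}=s_r-\lambda_r\tilde\psi,
\end{align}
\end{subequations}
and the ocean current estimate errors satisfy
\begin{equation}
\dot{\tilde{\mat{V}}}_c=c_u\bs\phi_u\tilde u,\quad
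\dot{\tilde{\bs\vartheta}}_q=c_q\bs\phi_qs_q,\quad
\dot{\tilde{\bs\vartheta}}_r=c_r\bs\phi_rs_r. \label{eq:est}
\end{equation}
The regressors $\bs\phi_u,\bs\phi_q,\bs\phi_r$ are polynomials in $u,v,w,q,r$ and the sines and cosines of $\theta,\psi$.
We stack $(\tilde u,s_q,\tilde\theta,s_r,\tilde\psi)$ for all vehicles in $\XX_2$, and all estimate errors in $\Th$.

\subsection{Line-of-Sight Guidance}
For a constant $\Delta_0>0$, define the lookahead distance and the LOS angles by
\begin{gather*}
\Delta=\sqrt{\Delta_0^2+\norm{\XX_1}^2},\\
A=\arctan(y/\Delta),\qquad B=\arctan(z/\Delta),\\
\gamma_{\rm LOS}=\theta_p+B,\qquad \chi_{\rm LOS}=\psi_p-A .
\end{gather*}
With $W=\sqrt{u_d^2+w^2}$ and $U_d=\sqrt{W^2+v^2}$, the attitude references are
\begin{subequations}\label{eq:ref}
\begin{align}
\theta_d&=\theta_p+B+\alpha_d,&\alpha_d&=\arctan(w/u_d),\\
\psi_d&=\psi_p-A-\beta_d,&\beta_d&=\arctan(v/W).
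\end{align}
\end{subequations}

\subsection{Path Parametrization}
Let $f(x)=k_\xi x/\sqrt{1+x^2}$.
The path variable evolves by
\begin{equation}
\dot\xi=\mat{d}(\theta_p,\psi_p)\T\dot{\mat{p}}_b+f(x). \label{eq:xi}
\end{equation}
Differentiating $\XX_1$ gives
\begin{equation}
\dot{\XX}_1=-[f(x),0,0]\T+\bs\Pi\,\mat{R}_p\T\dot{\mat{p}}_b-\bs\omega\times\XX_1, \label{eq:err}
\end{equation}
where $\bs\Pi={\rm diag}(0,1,1)$ and $\bs\omega=\dot\xi\,[-\iota\sin\theta_p,\ \kappa,\ \iota\cos\theta_p]\T$.

\section{Closed-Loop Analysis}
\label{sec:analysis}
Equations \eqref{eq:err}, \eqref{eq:auto}, \eqref{eq:est} and \eqref{eq:vw} are the system \cite[(49)--(53)]{mpp}.
We have left its barycenter equations in their unexpanded form \cite[(44)]{mpp} and corrected a misprint in \cite[(50d)]{mpp}.
A solution is a locally absolutely continuous function on an interval $[t_0,t_1)$, $t_1\le\infty$, that satisfies the equations almost everywhere, with ${\rm sign}(0)\in[-1,1]$.

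\begin{assumption}\label{as:surge}
Each $u_{d,i}(t)$ is Lipschitz with a given constant and takes values in $[u_{\min},u_{\max}]$, where $u_{\min}>0$.
\end{assumption}

\begin{assumption}\label{as:loop}
For a given $\delta>0$, each vehicle satisfies
\[
\Big|1-\frac{X_wu_d}{W^2}\Big|\ge\delta,\qquad
\Big|1+\frac{X_vW\cos\theta}{U_d^2}\Big|\ge\delta
\]
on $[t_0,t_1)$.
\end{assumption}

\begin{assumption}\label{as:curv}
There are $a,b>0$ with $a^2+b^2<1$ such that
\[
Y_v,Y_w<0,\qquad \abs{\iota X_v}\le a\abs{Y_v},\qquad \abs{\kappa X_w}\le b\abs{Y_w}
\]
for all $\xi$, all $u\in[u_{\min},u_{\max}]$ and all $\abs{u_c}\le\norm{\mat{V}_c}$.
\end{assumption}

\emph{Remark:} The proofs in \cite{mpp} differentiate \eqref{eq:ref} with $u_d$ held constant, and Assumption~\ref{as:surge} covers every positive constant.
By \eqref{eq:ref}, the rates $q,r$ depend on $\dot w,\dot v$, which in turn depend on $q,r$.
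Assumption~\ref{as:loop} says that these linear equations can be solved; see \cite{belleter2019} for this issue in the plane.
It holds whenever $\abs{X_v},\abs{X_w}\le(1-\delta)u_d$.
Assumption~\ref{as:curv} is compared with the conditions of \cite{mpp} in Section~\ref{sec:examples}.

Fix $R_0>0$, and consider a solution for which these assumptions hold and
\begin{equation}
\norm{\XX_1},\ \norm{\XX_2},\ \norm{\Th},\ \abs{v_i},\ \abs{w_i}\ \le R_0\quad\text{at }t=t_0. \label{eq:ball}
\end{equation}
The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line.
They depend on $R_0$ and on the fixed data of the problem, but not on the solution, on $t_0,t_1$, or on the switching gains $k_c,k_d$.
We work with three scalars,
\[
\eps=\norm{\XX_2},\qquad \rho=\frac{\sqrt{y^2+z^2}}{\Delta},\qquad \Ub=\frac1n\sum_{i=1}^nU_{d,i}.
\]
Note that $\Ub\ge u_{\min}$ and $\abs{v_i},\abs{w_i}\le U_{d,i}\le n\Ub$.

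\begin{lemma}\label{lem:auto}
The autopilot and estimate errors satisfy
\[
\eps+\norm{\Th}\le C\norm{(\XX_2,\Th)(t_0)},\qquad \int_{t_0}^{t_1}\eps^2\,dt\le C.
\]
If every vehicle satisfies
\begin{equation}
\abs{\bs\phi_u\T\tilde{\mat{V}}_c}\le k_c,\qquad
\abs{\bs\phi_q\T\tilde{\bs\vartheta}_q},\ \abs{\bs\phi_r\T\tilde{\bs\vartheta}_r}\le k_d \label{eq:dom}
\end{equation}
on $[t_0,t_1)$, then
\begin{equation}
\eps(t)\le K_2\,\eps(t_0)\,e^{-\mu(t-t_0)}, \label{eq:uges}
\end{equation}
where $K_2,\mu>0$ depend only on the gains.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:auto}.
\end{proof}

\begin{lemma}\label{lem:path}
The lookahead distance satisfies
\[
\dot\Delta\le-\frac{xf(x)}{\Delta}-c\,\rho^2\Ub+C\eps^2\Ub .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

\begin{lemma}\label{lem:speed}
The rates satisfy $q_i,r_i=O(\Ub)$, and
\[
\Ub(t)\le C+C\int_{t_0}^t(\rho^2+\eps^2)\,\Ub\,d\tau .
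\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:speed}.
\end{proof}

\begin{theorem}\label{thm}
Let $n\ge1$ and $\Delta_0>0$ be arbitrary, and let \eqref{eq:pitch} and Assumption~\ref{as:curv} hold.
For every $R_0>0$ there is an $M$, independent of $k_c,k_d$, such that each solution satisfying \eqref{eq:ball} and Assumptions~\ref{as:surge} and~\ref{as:loop} has the following properties, where $\XX=(\XX_1,\XX_2)$.
\begin{itemize}
\item[(a)] The errors $\XX,\Th$ and the velocities $u_i,v_i,w_i,q_i,r_i$ are bounded by $M$ on $[t_0,t_1)$. If $t_1=\infty$, then $\XX(t)\to\mat{0}$.
\item[(b)] If the autopilot errors satisfy \eqref{eq:uges} for some $K_2,\mu>0$, then the USGES estimate
\begin{equation}
\norm{\XX(t)}\le K\norm{\XX(t_0)}\,e^{-\lambda(t-t_0)} \label{eq:usges}
\end{equation}
holds, with $K,\lambda>0$ depending only on $R_0,K_2,\mu$ and the fixed data.
\item[(c)] Both \eqref{eq:uges} and \eqref{eq:usges} hold if
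\[
\min\{k_c,k_d\}\ge M\norm{(\XX_2,\Th)(t_0)}.
\]
\end{itemize}
\end{theorem}

\emph{Remark:} Parts (a) and (b) contain the conclusions of \cite[Theorem~1]{mpp}, whose proof takes \eqref{eq:uges} as known.
Since $M$ does not depend on $t_1$, part (a) also excludes finite escape for as long as the assumptions hold.

\begin{proof}
Since $xf(x)\ge0$, integrating Lemma~\ref{lem:path} gives
\begin{equation}
\Delta(t)+c\int_{t_0}^t\rho^2\Ub\,d\tau\le\Delta(t_0)+C\int_{t_0}^t\eps^2\Ub\,d\tau. \label{eq:budget}
\end{equation}
We use this to eliminate $\rho$ from Lemma~\ref{lem:speed}:
\[
\Ub(t)\le C+C\int_{t_0}^t\eps^2\Ub\,d\tau .
\]
By Gr\"onwall's inequality and Lemma~\ref{lem:auto},
\[
\Ub(t)\le C\exp\Big(C\int_{t_0}^{t_1}\eps^2\,d\tau\Big)=O(1).
\]
Hence $v_i,w_i,q_i,r_i=O(1)$, and $\Delta=O(1)$ by \eqref{eq:budget}.
Together with Lemma~\ref{lem:auto}, this gives the bounds in (a).

Now multiply Lemma~\ref{lem:path} by $2\Delta$.
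As $\Delta$ and $\Ub$ lie between positive constants, there is a constant $\lambda_1>0$ with
\begin{equation}
\frac{d}{dt}\norm{\XX_1}^2\le-2\lambda_1\norm{\XX_1}^2+C\eps^2. \label{eq:linear}
\end{equation}
Thus $\norm{\XX}^2$ is integrable.
Its derivative is bounded, so it tends to zero if $t_1=\infty$.
This completes (a).

For (b), take $\lambda=\min\{\lambda_1,\mu/2\}$.
Inserting \eqref{eq:uges} into \eqref{eq:linear} and integrating, we obtain
\[
e^{2\lambda(t-t_0)}\norm{\XX_1(t)}^2\le\norm{\XX_1(t_0)}^2+\frac{CK_2^2}{\mu}\,\eps(t_0)^2 .
\]
This and \eqref{eq:uges} give \eqref{eq:usges}.

For (c), the regressors are $O(1)$ by (a).
By Lemma~\ref{lem:auto}, the left-hand sides in \eqref{eq:dom} are therefore at most $C\norm{(\XX_2,\Th)(t_0)}$, with $C$ independent of $k_c,k_d$.
Enlarge $M$ so that $M\ge C$.
Then \eqref{eq:dom} holds, and Lemma~\ref{lem:auto} and (b) apply.
\end{proof}

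\section{Counterexamples}
\label{sec:examples}
In place of Assumption~\ref{as:curv}, \cite[(54), (55)]{mpp} require, for all $u>0$, that $Y_v<0$ and
\begin{equation}
\abs{\iota}<\frac n2\Big|\frac{Y_v}{X_v}\Big|,\qquad
\Delta_0>\frac{3}{n\abs{Y_v/X_v}-2\abs{\iota}}, \label{eq:old}
\end{equation}
and likewise for $\kappa,X_w,Y_w$.
There, $\xi$ need not be arc length.
If it is, these conditions imply Assumption~\ref{as:curv} when $n=1$, with $a=b=1/2$.
When $n=2$ they give only $a,b<1$, which suffices for horizontal paths.
The values reported for the three-vehicle simulation in \cite{mpp} satisfy Assumption~\ref{as:curv} with $a=0.16$ and $b=0.06$.

We now show that the printed conditions do not suffice in general.
In the model of \cite{mpp}, take $\mat{V}_c=\mat{0}$, the damping matrix ${\rm diag}(1,\frac12,\frac12,1,1)$, and the inertia coefficients $m_{11}=m_{34}=-m_{25}=1$ and $m_{22}=m_{33}=m_{44}=m_{55}=2$.
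The formulas in \cite[Appendix~I]{mpp} give
\[
X_v=Y_v=Y_w=-X_w=-(1+u)/3 .
\]
Let $\Delta_0=7$, and let the path be horizontal with $\abs{\iota}\le5/4$.
Then all hypotheses of \cite[Theorem~1]{mpp} hold for $n\ge3$.
They hold for every $n\ge1$ if the path is reparametrized with $\norm{\partial\mat{p}_p/\partial\xi}=1/5$, which divides $\iota$ by five and leaves the motion unchanged.

Give all vehicles the same constant $u_d$ and the same velocities, with $\theta=w=0$, $\XX=\mat{0}$ and $\Th=\mat{0}$.
Then $\dot\xi=U$ and $r=\iota U-u_d\dot v/U^2$, so the closed loop reduces to
\begin{equation}
\Big(1-\frac{hu_d}{U^2}\Big)\dot v=-h(\iota U+v),\qquad h=\frac{1+u_d}{3}. \label{eq:red}
\end{equation}
Unless stated otherwise we take $u_d=2$.
Then $h=1$, and Assumption~\ref{as:loop} holds with $\delta=1/2$.

\subsection{Unbounded Sway}
Let $\iota\equiv1$.
Since $U+v>0$, equation \eqref{eq:red} has $\dot v<0$ for every $v$, and so $v\to-\infty$.
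This refutes the boundedness claim of \cite{mpp}.
Here $a=1$ and $b$ can be arbitrarily small, so the bound on $a^2+b^2$ in Assumption~\ref{as:curv} cannot be raised above one.

\subsection{Failure of Exponential Stability}
Choose a smooth function $\iota(t)\in[0,5/4]$ that equals $e^{-T/10}$ on $[T,T+1]$ for $T=4,9,16,\ldots$, and equals $5/4$ at distance one or more from these intervals.
Solve \eqref{eq:red} with $v(0)=-1$.
The relation $\dot\xi=U$ turns $\iota$ into a smooth function of $\xi$, which defines a path.
By \eqref{eq:red}, the derivative of $\log\abs{v}$ is always at least $-2$, and is at least $1/4$ when $\iota=5/4$.
The other times occupy a part of $[0,t]$ of length $O(\sqrt t)$.
Hence $U\ge e^{t/5}$ for large $t$.

Let $\lambda_r=1/20$, and perturb this motion by setting $\tilde\psi_i(0)=\eta$ for all $i$.
If $k_\psi\abs{\eta}\le k_d$, then \eqref{eq:auto} and \eqref{eq:est} are solved by $\tilde\psi_i=\eta e^{-t/20}$ with all other components zero, so \eqref{eq:uges} holds.
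The remaining states $x,y,v,\xi$ obey a smooth differential equation in which
\[
\dot x=-f(x)+\iota\dot\xi y,\qquad \dot y=U\sin(\tilde\psi-A)-\iota\dot\xi x .
\]
The derivatives $x_\eta,y_\eta$ with respect to $\eta$ at $\eta=0$ thus satisfy
\begin{align*}
\dot x_\eta&=-k_\xi x_\eta+\iota Uy_\eta,\\
\dot y_\eta&=U\big(e^{-t/20}-y_\eta/\Delta_0-\iota x_\eta\big).
\end{align*}
If \eqref{eq:usges} held for all small $\eta$, then $x_\eta$ and $y_\eta$ would be bounded.
But on $[T,T+1]$, for large $T$, we would then have
\begin{align*}
\frac{d}{dt}(x_\eta+\iota\Delta_0y_\eta)&=-k_\xi x_\eta+\iota\Delta_0U\big(e^{-t/20}-\iota x_\eta\big)\\
&\ge\tfrac12\Delta_0e^{T/20}-O(1),
\end{align*}
which contradicts boundedness.
So the USGES claim also fails under \eqref{eq:old}.

\subsection{Singular Controller}
Let $\iota\equiv0$, $u_d=1/5$ and $v(0)=1$.
Then \eqref{eq:red} reads
\[
\dot v=-\frac{2v}{5}\cdot\frac{25v^2+1}{25v^2-1}.
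\]
The sway reaches $1/5$ in finite time, and $\dot v$ and $r$ blow up there.
Thus Assumption~\ref{as:loop} cannot be omitted.

\subsection{Small Switching Gains}
Let $\iota\equiv0$, and start from $\XX=\mat{0}$ and $v=w=0$, but with a nonzero estimate error.
In this state $\bs\phi_u=\mat{d}(\theta,\psi)$ by \cite[Appendix~I]{mpp}.
If $\tilde{\mat{V}}_c(t_0)=2k_c\bs\phi_u$, then \eqref{eq:auto} forces $\tilde u$ away from zero, and \eqref{eq:uges} and \eqref{eq:usges} both fail.
Some condition on the gains, as in Theorem~\ref{thm}(c), is therefore needed.

\section{Conclusions and Future Work}
\label{sec:conclusion}
Under \eqref{eq:pitch} and Assumptions~\ref{as:surge}--\ref{as:curv}, one application of Gr\"onwall's inequality bounds the error system of \cite{mpp} for every lookahead distance.
Exponential decay then passes from the autopilots to the path-following error through a scalar linear inequality.

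For arc-length parametrized paths, the original curvature conditions imply ours when $n=1$ and are insufficient when $n\ge3$.
For $n=2$ we have not decided the range $a,b<1\le a^2+b^2$.
As in \cite{mpp}, the analysis does not cover the exact 3D kinematics or the other two tasks, and it does not verify Assumption~\ref{as:surge} for the state-dependent surge reference \cite[(34)]{mpp}.

\appendices
\section{Lemmas from Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:auto}}
\label{app:auto}
This is the standard Lyapunov argument for adaptive sliding-mode autopilots such as those of \cite{moe,moe2017}.
Summing over the vehicles, let
\begin{align*}
E_0&=\sum\big(\tilde u^2+s_q^2+k_\theta\tilde\theta^2+s_r^2+k_\psi\tilde\psi^2\big),\\
E&=E_0+\sum\Big(\frac{\norm{\tilde{\mat{V}}_c}^2}{c_u}+\frac{\norm{\tilde{\bs\vartheta}_q}^2}{c_q}+\frac{\norm{\tilde{\bs\vartheta}_r}^2}{c_r}\Big),
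\end{align*}
and put $\mu=\min\{k_u,k_q,k_r,\lambda_q,\lambda_r\}$.
In $\dot E$ the regressor terms cancel and the switching terms are nonpositive, so $\dot E\le-2\mu E_0$.
Since $E_0$ is comparable to $\eps^2$, integration gives the first two claims.
Under \eqref{eq:dom}, the switching terms in $\dot E_0$ dominate the regressor terms.
Then $\dot E_0\le-2\mu E_0$, which gives \eqref{eq:uges}.

\subsection{Proof of Lemma~\ref{lem:path}}
\label{app:path}
The quantities $U_d,\alpha_d,\beta_d$ are $U,\alpha,\beta$ with $u$ replaced by $u_d$.
We have $\abs{U-U_d}\le\abs{\tilde u}$, and the angles differ by at most $4\pi\abs{\tilde u}/u_{\min}$.
The latter bound is trivial if $\abs{\tilde u}\ge u_{\min}/2$.
Otherwise it follows from $\abs{\partial\alpha/\partial u},\abs{\partial\beta/\partial u}\le1/u$.
As $\mat{d}$ is Lipschitz, \eqref{eq:kin} and \eqref{eq:ref} give
\begin{equation}
\dot{\mat{p}}_b=\Ub\,\mat{d}(\gamma_{\rm LOS},\chi_{\rm LOS})+O(\eps\Ub). \label{eq:pb}
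\end{equation}

Multiplying out, we find
\begin{align*}
S&:=-[0,y,z]\,\mat{R}_p\T\mat{d}(\gamma_{\rm LOS},\chi_{\rm LOS})\\
&=z\sin B+\cos\gamma_{\rm LOS}\big(y\sin A+z(1-\cos A)\sin\theta_p\big).
\end{align*}
The last term couples the two planes; it also appears in \cite{coates}.
Since $\abs{z}\le\Delta$, it is controlled by
\[
\abs{z}(1-\cos A)\le\Delta\sin^2A\le\Delta\tan A\sin A=y\sin A .
\]
Moreover $\abs{A},\abs{B}\le\pi/4$.
Hence $y\sin A\ge y^2/(2\Delta)$ and $z\sin B\ge z^2/(2\Delta)$, while \eqref{eq:pitch} gives $\abs{\sin\theta_p}\le3/4$ and
\[
\cos\gamma_{\rm LOS}\ge c_0:=\cos(\theta_{p,\max}+\pi/4)>0.
\]
It follows that $S\ge c_0\Delta\rho^2/8$.

The cross product in \eqref{eq:err} is orthogonal to $\XX_1$, so \eqref{eq:pb} yields
\[
\dot\Delta=\frac{\XX_1\T\dot{\XX}_1}{\Delta}\le-\frac{xf(x)}{\Delta}-\frac{c_0}{8}\rho^2\Ub+C\rho\eps\Ub .
\]
Young's inequality applied to $\rho\eps$ finishes the proof.

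\subsection{Proof of Lemma~\ref{lem:speed}}
\label{app:speed}
\emph{Step 1: all rates are $O(\Ub)$.}
By Lemma~\ref{lem:auto}, the quantities $\eps,u,\dot{\tilde\theta},\dot{\tilde\psi}$ and the coefficients in \eqref{eq:vw} are $O(1)$.
Since $\norm{\dot{\mat{p}}_b}\le\Ub+\eps$, equation \eqref{eq:xi} gives
\begin{equation}
\abs{\dot\xi}\le\Ub+O(1). \label{eq:xib}
\end{equation}
By \eqref{eq:err}, $\abs{\dot\Delta}\le\norm{\dot{\XX}_1}=O(\Ub\Delta)$, and therefore $\dot A,\dot B=O(\Ub)$.
Next,
\[
\dot\alpha_d=\frac{u_d\dot w-w\dot u_d}{W^2},\qquad
\dot\beta_d=\frac{W\dot v-v\dot W}{U_d^2}.
\]
Differentiating $\theta=\theta_d+\tilde\theta$ gives $q=u_d\dot w/W^2+O(\Ub)$.
We insert this into \eqref{eq:vw} and use Assumption~\ref{as:loop} to get $\dot w=O(\Ub)$, and hence $\dot W=O(\Ub)$.
In the same way $\dot\psi=-W\dot v/U_d^2+O(\Ub)$, and so $\dot v=O(\Ub)$.
Consequently,
\begin{equation}
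\dot\theta,\dot\psi=O(\Ub),\quad \dot\alpha_d=O(\Ub/W),\quad \dot\beta_d=O(\Ub/U_d). \label{eq:rates}
\end{equation}
In particular $q,r=O(\Ub)$.

\emph{Step 2: removing the LOS rates.}
Set
\begin{align*}
g_v&=X_v(u_d,u_c)\cos\theta,& h_v&=-Y_v(u_d,u_c),\\
g_w&=X_w(u_d,u_c),& h_w&=-Y_w(u_d,u_c).
\end{align*}
All four are $O(1)$.
By compactness, $h_v,h_w\ge h_0$ for a constant $h_0>0$, and by \eqref{eq:rates}, $\dot g_v,\dot g_w=O(\Ub)$.
Replacing $u$ by $u_d$ changes the coefficients in \eqref{eq:vw} by $O(\eps)$, so \eqref{eq:ref} gives
\begin{align*}
\dot v&=g_v(\iota\dot\xi-\dot A-\dot\beta_d)-h_vv+O(1+\eps\Ub),\\
\dot w&=g_w(\kappa\dot\xi+\dot B+\dot\alpha_d)-h_ww+O(1+\eps\Ub).
\end{align*}
We remove $\dot A$ and $\dot B$ by the bounded shifts
\[
\hat v=v+g_vA,\qquad \hat w=w-g_wB .
\]
The new terms $\dot g_vA$ and $\dot g_wB$ are $O(\rho\Ub)$, because $\abs{A},\abs{B}\le\rho$.
With $\sigma=1+(\rho+\eps)\Ub$, we obtain from \eqref{eq:rates} that
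\begin{subequations}\label{eq:hat}
\begin{align}
\dot{\hat v}&=g_v\iota\dot\xi-h_v\hat v+O(\sigma+\Ub/U_d),\\
\dot{\hat w}&=g_w\kappa\dot\xi-h_w\hat w+O(\sigma+\Ub/W).
\end{align}
\end{subequations}

\emph{Step 3: the largest velocity.}
We use a weighted maximum, as is customary in small-gain arguments \cite{jiang}.
Let
\[
N=\max_i\max\big\{\abs{\hat v_i}/a,\ \abs{\hat w_i}/b\big\},\quad \ell=\sqrt{a^2+b^2}<1.
\]
Since $U_d\le\sqrt{\hat v^2+\hat w^2}+O(1)$ for each vehicle,
\begin{equation}
\Ub\le\ell N+O(1). \label{eq:UN}
\end{equation}
The function $N$ is locally absolutely continuous.
At almost every time, $\dot N$ equals the derivative of any of the functions $\pm\hat v_i/a$, $\pm\hat w_i/b$ that attains the maximum.

Suppose that $\pm\hat v_i/a$ attains it.
Then $N=O(U_{d,i})$, so $\Ub/U_{d,i}=O(1)$ by \eqref{eq:UN}.
Assumption~\ref{as:curv} gives $\abs{g_v\iota}\le ah_v$, and \eqref{eq:hat} yields $\dot N\le h_v(\abs{\dot\xi}-N)+O(\sigma)$.
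If $\pm\hat w_i/b$ attains the maximum, then $N=O(W_i)$, and the same inequality follows with $h_w$.
In both cases \eqref{eq:xib} and \eqref{eq:UN} give
\[
\dot N\le-2\nu N+C\sigma,\qquad \nu=h_0(1-\ell)/2>0 .
\]
By Young's inequality, $C(\rho+\eps)\le\nu+C'(\rho^2+\eps^2)$ for a constant $C'$.
Using \eqref{eq:UN} again, we get
\[
\dot N\le-\nu N+C+C(\rho^2+\eps^2)\Ub .
\]
Integrating this linear inequality gives
\[
N(t)\le N(t_0)+\frac{C}{\nu}+C\int_{t_0}^t(\rho^2+\eps^2)\,\Ub\,d\tau .
\]
As $N(t_0)=O(1)$, the lemma follows from \eqref{eq:UN}.

\end{document}
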